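\documentclass[letterpaper,10pt]{article}
\usepackage{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage[parfill]{parskip}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\clip}{\mathrm{clip}}
\newcommand{\ba}{\bm{a}}
\newcommand{\ta}{\tilde{\bm{a}}}
\newcommand{\bb}{\bm{b}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}
\newcommand{\nn}[1]{\lVert #1\rVert_{*}}

\begin{document}

\title{Performative Reinforcement Learning with Many Followers:\\ Tight Bounds on Sensitivity}
\author{Claude}
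\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Convergence of retraining in \emph{performative reinforcement learning} rests on a bound on the \emph{sensitivity} of the environment to the deployed policy. \citet{MR25} consider an environment of $m$ followers who respond through their welfare-optimal coarse correlated equilibrium (CCE). They state a sensitivity bound that is exponential in $m$, and describe this growth as unavoidable. We determine which bounds are possible. We first show that their response can be discontinuous with two followers, and may admit no approximately stable policy. If the followers may choose any nearly welfare-optimal $\eps$-CCE, the best sensitivity is linear in $m$ when they move once, and infinite when they move twice. Our main result concerns followers who may choose any $\eps$-CCE and who move at most $H$ times. Here the sensitivity can be bounded \emph{independently of the numbers of followers and states}. Its optimal worst-case value is $\Theta(\eps^{-H})$ when all action sets are bounded, and $\Theta(\eps^{-2H})$ when the leader's action set is unrestricted. The lower bounds hold even if the followers select their equilibrium with shared randomness. They come from a game in which every approximate equilibrium performs a recursive reconstruction attack on the leader's policy.
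\end{abstract}

\section{INTRODUCTION}

A platform that deploys a policy usually acts on a population of strategic users. The users adapt to the policy and to each other, and so change the decision problem that the platform faces. \emph{Performative reinforcement learning} \citep{MTR23} models this with a Markov decision process (MDP) that depends on the deployed policy. A policy is \emph{stable} if it is optimal in the MDP it induces.

\citet{MR25} extend this framework to linear MDPs. The sensitivity of the environment determines whether their retraining theorem applies, how much regularization it needs, and how close to stable the limit is. To obtain sensitivity from a model of behavior, they study stochastic Stackelberg games. In their most general application, $m$ followers with $A$ actions each play a softmax of the $Q$-function of their welfare-optimal coarse correlated equilibrium (CCE). Their Lemma~2 bounds the sensitivity by a quantity of order $mA^{3m/2+1}$, and they remark that exponential growth in $m$ cannot be avoided in general games. This would confine the theory to very small populations or to specially structured games. We therefore ask the following question.
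\begin{quote}
If $m$ followers must answer every policy with an approximate equilibrium, how sensitive must their answer be? Does the sensitivity have to grow with $m$?
\end{quote}

One might expect the slack in an approximate equilibrium to settle the matter, since an exact equilibrium for one policy is an approximate equilibrium for all nearby policies. However, a response has to make these choices consistently over the whole policy space, and this can be costly. Our contributions, summarized in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item Lemma~2 of \citet{MR25} does not hold as stated. In a game with two states and two followers, their response is discontinuous and no approximately stable policy exists (Theorem~\ref{thm:counter}). For nearly welfare-optimal approximate CCEs, the optimal sensitivity is linear in $m$ if the followers move once, and infinite if they move twice (Theorem~\ref{thm:welfare}).
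\item Without the welfare requirement, the number of followers drops out. If they move at most $H$ times, we construct an $\eps$-CCE response whose sensitivity bound depends on neither $m$ nor the number of states (Theorem~\ref{thm:upper}).
\item Our main lower bound shows that this response has the optimal exponent for every $H$ (Theorem~\ref{thm:lower}). The exponent of $1/\eps$ is exactly $H$ for bounded action sets, and exactly $2H$ when the leader may have many actions. Shared randomness does not lower either exponent.
\end{enumerate}

\begin{table}[h]
\centering
\begin{tabular}{lccc}
\hline
Followers may choose & One move & $H\ge2$ moves & Unboundedly many\\
\hline
a nearly welfare-optimal $\eps$-CCE & $\Theta(m/\eps)$ & $\infty$ & $\infty$\\
any $\eps$-CCE, leader's actions bounded & $\Theta(\eps^{-1})$ & $\Theta(\eps^{-H})$ & $\infty$\\
any $\eps$-CCE, leader's actions unrestricted & $\Theta(\eps^{-2})$ & $\Theta(\eps^{-2H})$ & $\infty$\\
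\hline
\end{tabular}
\caption{Optimal worst-case sensitivity for small $\eps$, with $A$, $H$ and the discount factor fixed. The first row assumes $m\ge1/\eps$. The other rows take the worst case over all $m$.}
\label{tab}
\end{table}

\subsection{Related Work}

\textbf{Performative Prediction and RL}. Sensitivity assumptions go back to \citet{PZMH20}, and \citet{ACPSY26} show that computing a stable point is PPAD-hard once the sensitivity is too large. \citet{FP26} and \citet{Man26} avoid or weaken such assumptions by seeking stable mixtures, and the latter is motivated in part by discontinuous multi-agent responses. These works take the environment's response as given. We ask how regular an equilibrium response can be.

\textbf{Equilibrium Selection}. The closest negative result we know is due to \citet[Lemma~19]{XCWY20}: the value of an \emph{exact} CCE of a matrix game is not Lipschitz in the payoffs. Theorem~\ref{thm:counter} uses the same phenomenon. It gives no lower bound for \emph{approximate} equilibria, which are our main subject. \citet{Ney26} obtains uniformly continuous selections in stochastic games for convex-valued concepts such as extensive-form correlated equilibrium. Stationary CCEs, which keep the leader's problem an MDP on the original states, do not form a convex set and are PPAD-hard to compute \citep{DGZ23,JMS23}.

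\textbf{Stochastic Games}. Our upper bound combines recursive sampling, as in the planner of \citet{KMS00}, with independent bandit learners at each state, as in V-learning \citep{JLWY21,SMB22}. \citet{KPRU14} used noisy no-regret dynamics to make an equilibrium insensitive to one player's type, in games where each player has little influence on the others. We need no such restriction.

\textbf{Differential Privacy}. Our lower bound borrows three ideas from this literature: reconstruction from Hadamard queries \citep{DY08}, noisy monitoring as a way to prevent punishment \citep{PRU14}, and fingerprinting \citep{BUV14,DSSUV15}. The new step is to make equilibrium conditions carry out the reconstruction recursively, with squared errors that only add across levels.

\section{MODEL}

We consider finite stochastic games with state space $S$, discount factor $\gamma\in(0,1)$ and initial distribution $\rho$. The leader is agent $0$ and has $A_0$ actions. Each follower $i\in[m]$ has at most $A$ actions, where $A\ge2$. If the leader plays $b$ and the followers play $\ba$ at state $s$, agent $i$ receives $r_i(s,b,\ba)\in[-1,1]$ and the next state is drawn from $P(\cdot\mid s,b,\ba)$. In examples, $\bot$ is an absorbing state with zero rewards.

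The leader deploys a stationary policy $\pi$. The followers use a stationary joint policy $\sigma$, which assigns to each state a distribution over joint actions. We write $V_i^{\pi,\sigma}(s)$ for the expected discounted reward of follower $i$ from $s$, and $Q_i^{\pi,\sigma}(s,\ba)$ for the same quantity when the first joint action is $\ba$.

\begin{definition}[Response]
A joint policy $\sigma$ is an \emph{$\eps$-CCE} for $\pi$ if $V_i^{\pi,\sigma_i'\times\sigma_{-i}}(s)\le V_i^{\pi,\sigma}(s)+\eps$ for every follower $i$, state $s$ and stationary policy $\sigma_i'$ of that follower. An \emph{$\eps$-response} is a map $F$ that assigns an $\eps$-CCE $F(\pi)$ to every $\pi$. Its \emph{sensitivity} is
\[
\Lip(F)=\sup_{\pi\ne\pi'}\frac{\norm{F(\pi)-F(\pi')}}{\norm{\pi-\pi'}},
\]
where $\norm{\pi-\pi'}=\max_s\norm{\pi(\cdot\mid s)-\pi'(\cdot\mid s)}_1$, and likewise for joint policies.
\end{definition}

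Averaging $r_0$ and $P$ over $\ba\sim F(\pi)(\cdot\mid s)$ gives the leader's induced MDP $(r_\pi,P_\pi)$. If $\norm{\pi-\pi'}\le\delta$, then
\begin{equation}\label{eq:sens}
|r_\pi(s,b)-r_{\pi'}(s,b)|\le\Lip(F)\,\delta,\qquad
\norm{P_\pi(\cdot\mid s,b)-P_{\pi'}(\cdot\mid s,b)}_1\le\Lip(F)\,\delta .
\end{equation}
These are bounds of the kind stated in Lemma~2 of \citet{MR25}. The equilibrium conditions do not involve $r_0$, and $\Lip(F)$ is the smallest constant for which the first bound holds for every $r_0$. A policy $\pi$ is \emph{$\Delta$-stable} if its value from $\rho$ is within $\Delta$ of optimal in $(r_\pi,P_\pi)$.

\begin{definition}[Depth]
A state is \emph{idle} if its transitions and the followers' rewards there do not depend on $\ba$, and \emph{active} otherwise. The \emph{depth} of a state is the supremum of the number of visits to active states along paths that start there and have positive probability under some actions. The depth of the game is the largest depth of a state.
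\end{definition}

For example, an episodic game with horizon $H$ has depth at most $H$.

\section{WELFARE-OPTIMAL FOLLOWERS}

We begin with the response of \citet{MR25}. Let $\sigma^\star$ be an exact CCE that maximizes $\sum_{i\ge1}V_i^{\pi,\sigma}(\rho)$, and let $Q^\star=\sum_{i\ge1}Q_i^{\pi,\sigma^\star}$. At state $s$ the followers play $\ba$ with probability proportional to $\exp(\beta Q^\star(s,\ba))$.

\begin{theorem}\label{thm:counter}
For every $\beta>0$ and $\gamma\in(0,1)$ there is a game with two states, two followers and binary actions in which this response makes $r_\pi$ and $P_\pi$ discontinuous in $\pi$. No policy in this game is $\Delta$-stable for $\Delta=\frac18\tanh\frac{\beta\gamma}{2(1-\gamma)}$.
\end{theorem}

The proof is in Appendix~\ref{app:counter}. The step that fails in the earlier argument is the claim that relaxing exact CCEs to $\eps$-CCEs raises the optimal welfare by at most $\eps m$. A nearly indifferent follower can control a large reward of another follower, and then the optimal welfare jumps. The example does not bear on the retraining theorems of that paper, which take the sensitivity as a hypothesis.

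A natural repair is to allow slack in both incentives and welfare. Call an $\eps$-response \emph{efficient} if, for every $\pi$, its average welfare $\frac1m\sum_{i\ge1}V_i(\rho)$ is at least that of the best exact CCE minus $\eps$.

\begin{theorem}\label{thm:welfare}
Let $0<\eps\le\gamma/256$.
\begin{enumerate}
\item[(a)] Every game of depth one has an efficient $\eps$-response with
$\Lip(F)=O\big(\frac{m\ln A}{(1-\gamma)^2\eps}+\frac1{(1-\gamma)^3\eps^2}\big)$.
\item[(b)] For every $m$ there is a game of depth one with binary actions in which every efficient $\eps$-response has $\Lip(F)\ge\gamma m/(4\eps)$.
\item[(c)] There is a game of depth two, with two followers and binary actions, that has no continuous efficient $\eps$-response.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:welfare}. By part (c), a general sensitivity bound for sequential games has to give up efficiency.

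\section{EQUILIBRIUM FOLLOWERS}

\subsection{Removing the Dependence on the Number of Followers}

We define a response as the distribution of the output of a simulation. The simulation accesses $\pi$ only through samples, and the expected number of samples does not depend on $m$ or $|S|$.

Let $B=\frac2{1-\gamma}$ and $g=\frac{2\gamma}{1+\gamma}$. At state $s$ we draw a leader action $b$ together with a sign $\chi$ from the distribution
\begin{equation}\label{eq:nu}
\nu_s(b,+1)=\frac{1+\gamma}2\,\pi(b\mid s)+\frac{1-\gamma}{4A_0},\qquad \nu_s(b,-1)=\frac{1-\gamma}{4A_0}.
\end{equation}
A \emph{rollout} from $(s_0,\ba_0)$ first draws $\tau\ge0$ with $\Pr[\tau=j]=(1-g)g^j$. For $j=0,\dots,\tau$ it draws $(b_j,\chi_j)\sim\nu_{s_j}$ and, if $j<\tau$, it draws $s_{j+1}\sim P(\cdot\mid s_j,b_j,\ba_j)$ and $\ba_{j+1}\sim\sigma(\cdot\mid s_{j+1})$. It returns the vector $Y\in[-B,B]^m$ given by
\[
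Y_i=B\,\chi_0\cdots\chi_\tau\,r_i(s_\tau,b_\tau,\ba_\tau).
\]

\begin{algorithm}[!h]
\caption{Simulated Bandit Response $\sigma=F(\pi)$}\label{alg}
Let $\zeta=\sqrt{2\ln A/(AT)}$. At idle states, $\sigma$ plays a fixed joint action. For each active state $s$, in order of increasing depth, consider the following process for $t=1,\dots,T$.
\begin{enumerate}
\item Each follower $i$ independently draws $a_i^t$ from $q_i^t(a)\propto\exp\big(-\zeta\sum_{t'<t}\hat\ell_i^{t'}(a)\big)$.
\item One rollout from $(s,\ba^t)$ returns $Y^t$.
\item Each follower sets $\hat\ell_i^t(a)=\frac12(1-Y_i^t/B)\,\mathbf 1\{a_i^t=a\}/q_i^t(a)$.
\end{enumerate}
Define $\sigma(\cdot\mid s)$ as the unconditional distribution of $\ba^t$ for a uniformly random $t\in[T]$.
\end{algorithm}

A rollout from $s$ uses $\sigma$ only at states of smaller depth, so Algorithm~\ref{alg} defines a deterministic map $F$.

\begin{theorem}\label{thm:upper}
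In every game of depth at most $H$, Algorithm~\ref{alg} with $T=\big\lceil\frac{32A\ln A}{(1-\gamma)^4\eps^2}\big\rceil$ defines an $\eps$-response with
\[
\Lip(F)\le\frac2{1-\gamma}\,\min\Big\{2\sqrt{A_0}\,(T+1)^{H/2},\ (T+1)^H\Big\}.
\]
Under this response an exactly stable policy exists for every leader reward.
\end{theorem}

The proof is in Appendix~\ref{app:upper}. Bandit feedback is what removes $m$. Evaluating every unilateral deviation would take $mA$ rollouts per round, whereas here one rollout serves all followers. Unfolding the recursion gives about $T^H$ samples of the leader's actions. Total variation grows at most linearly in the number of samples. When the sampled probabilities are bounded below, it grows at most as the square root. The signs in \eqref{eq:nu} provide such a floor without biasing the rollouts.

One can also keep the softmax step of \citet{MR25}, with $F(\pi)$ in place of $\sigma^\star$. When $\pi$ moves by $\delta$, each $Q_i$ moves by at most $(1+\Lip(F))\delta/(1-\gamma)^2$, and the softmax is $\beta$-Lipschitz from $\ell_\infty$ to $\ell_1$. Hence \eqref{eq:sens} holds with constant $\beta m(1+\Lip(F))/(1-\gamma)^2$. The factor $m$ appears only because welfare is a sum.

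\subsection{A Matching Lower Bound}

A response knows $\pi$ exactly and need not sample at all, so counting samples may look wasteful. Our main result shows that both exponents in Theorem~\ref{thm:upper} are nevertheless optimal.

\begin{theorem}\label{thm:lower}
There is a universal constant $c_0>0$ such that the following holds. Let $H,k\ge1$ be integers, and suppose $\Lambda=\gamma/(2^{22}H^3\eps)\ge1$. There is a game of depth $H$, in which each follower has two actions and the leader has at most $2^k$, such that every $\eps$-response satisfies
\[
\Lip(F)\ge c_0\,\Lambda^H\min\{\sqrt k,\ \Lambda^H\}.
\]
The game has at most $2^{12}H^3k(2\Lambda)^{2H}$ followers. The bound also holds if each $F(\pi)$ is only required to be a convex combination of $\eps$-CCEs.
\end{theorem}

The last sentence covers shared randomness. Suppose a seed $\omega$, reused across deployments, selects an $\eps$-response $F_\omega$. Applying the theorem to $\E_\omega F_\omega$ gives the same lower bound for the expected change $\E_\omega\norm{F_\omega(\pi)-F_\omega(\pi')}$ relative to $\norm{\pi-\pi'}$.

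Taking $k=1$ and $k=\lceil\Lambda^{2H}\rceil$, and comparing with Theorem~\ref{thm:upper}, gives the following.

\begin{corollary}
Fix $H\ge1$, $A\ge2$ and $\gamma$. As $\eps\to0$, the supremum of $\inf_F\Lip(F)$ over games of depth at most $H$ is $\Theta(\eps^{-H})$ for every fixed $A_0\ge2$. It is $\Theta(\eps^{-2H})$ when $A_0$ is unrestricted.
\end{corollary}

The full proof of Theorem~\ref{thm:lower} is in Appendix~\ref{app:lower}, and we outline it here. In the game, nature chooses one of $N\approx\eps^{-2}$ branches at each of $H$ levels, and the leader moves at the end. A single branch has probability far below $\eps$, so no follower needs to react to it. However, a signed average over all branches typically has size $N^{-1/2}\approx\eps$, which followers cannot ignore. We pay groups of followers to estimate the averages given by the rows of a Hadamard matrix. Together, their actions determine most of what happens in all $N$ branches. After $H$ levels, the joint action at the root approximately reveals the leader's mean action at $N^H$ different locations.

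The recursion faces two obstacles. First, the next state has to record a follower's action in order to pay her, and later followers could use their own slack to punish a deviation. We therefore record the action with heavy noise. Second, a correlation device could amplify errors from one level to the next. We prevent this with a congestion cost within each group, under which squared errors only add.

Finally, a fingerprinting argument shows that a distribution that reveals $k$ means at each of $n=N^H$ locations has sensitivity $\Omega(\sqrt{nk})$, for every $k\le n$.

We close by noting that some restriction on depth is needed even for constant $\eps$ and two followers. The proof is in Appendix~\ref{app:cycle}.

\begin{proposition}\label{prop:cycle}
There is a game with three states, two followers and binary actions that has no continuous $\eps$-response for any $\eps<\gamma/32$.
\end{proposition}

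\section{CONCLUSION}

Equilibrium behavior alone does not force the sensitivity to grow without bound with the size of the population. Its worst-case order is set by the accuracy of the equilibrium, the number of follower moves and the leader's action set. Requiring near-optimal welfare costs a factor of $m$ with one move, and rules out continuity with two.

Several questions remain. Our bounds match in $\eps$ for each fixed $H$, but not in $A$ or $\gamma$, and they differ by a factor $H^{O(H)}$. Between the two regimes, the lower bound grows as $\sqrt{\log A_0}$ and the upper bound as $\sqrt{A_0}$. The hard games have $\eps^{-\Theta(H)}$ followers and exponentially more states, so the optimal exponent for a fixed number of followers may be smaller. Finally, like the lemma we revisit, we measure sensitivity in policy distance. Retraining guarantees use occupancy distance and need small sensitivity, so our upper bound gives the existence of a stable policy but not convergence to one.

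\appendix

\section{PROOF OF THEOREM \ref{thm:counter}}\label{app:counter}

\begin{proof}
The states are $s$, where play starts, and $\bot$. All actions lie in $\{0,1\}$. At $s$, the game stays at $s$ if $a_1=1$ and moves to $\bot$ otherwise. The rewards at $s$ are
\[
r_0=b\left(\tfrac12+2\Delta-a_1\right),\qquad r_1=a_2,\qquad r_2=a_2\left(b-\tfrac12\right).
\]
Let $p=\pi(1\mid s)$, and let $V^\star$ be the largest total welfare of an exact CCE.

If $p<\frac12$, follower 2 has negative value unless $a_2=0$ almost surely, and she can secure $0$. So $V^\star=0$. If $p\ge\frac12$, always playing $(1,1)$ gives each follower her largest possible value. So $V^\star=(p+\frac12)/(1-\gamma)\ge1/(1-\gamma)$.

In both cases $Q^\star(s,\ba)=a_2(p+\frac12)+\gamma a_1V^\star$. The softmax therefore plays $a_1=1$ with probability $x=(1+e^{-\beta\gamma V^\star})^{-1}$, which gives
\[
x=\tfrac12\ \text{ if }p<\tfrac12,\qquad x\ge\tfrac12+4\Delta\ \text{ if }p\ge\tfrac12 .
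\]
Both $P_\pi(s\mid s,b)=x$ and $r_\pi(s,1)=\frac12+2\Delta-x$ jump at $p=\frac12$.

In the induced MDP, playing $b=1$ with probability $p'$ has value $p'(\frac12+2\Delta-x)/(1-\gamma x)$. If $p<\frac12$, switching to $p'=1$ gains more than $\Delta$. If $p\ge\frac12$, switching to $p'=0$ gains more than $\Delta$.
\end{proof}

\section{PROOF OF THEOREM \ref{thm:welfare}}\label{app:welfare}

\begin{proof}
\textbf{Part (a)}. At an active state $s$ of a depth-one game, the payoffs $u_i(\ba)=(1-\gamma)Q_i(s,\ba)\in[-1,1]$ do not depend on $\sigma$. If $\pi$ moves by $\delta$, the law of $(s_j,b_j)$ moves by at most $(j+1)\delta$ in $\ell_1$, so $u$ moves by at most $\delta/(1-\gamma)$ in $\ell_\infty$. A path visits at most one active state, and the law of that visit does not depend on $\sigma$. Put $\eta=(1-\gamma)\eps/2$. It is enough to select a $2\eta$-CCE of the normal-form game $u$ whose average payoff is at least that of the best exact CCE minus $2\eta$.

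Let $w=\frac1m\sum_iu_i$ and $g_{i,a}(\ba)=u_i(a,\ba_{-i})-u_i(\ba)$. With $p$ ranging over distributions on joint actions, define the target
\[
v(u)=\max_p\Big\{\langle w,p\rangle-\frac2\eta\max_{i,a}\langle g_{i,a},p\rangle_+\Big\}.
\]
The function $v$ is $(1+4/\eta)$-Lipschitz. It is at least the best average payoff of an exact CCE, and so at least $-1$. Hence a maximizer $p$ satisfies $\langle w,p\rangle\ge v(u)$ and $\langle g_{i,a},p\rangle\le\eta$ for all $i,a$.

For $j\in\mathbb Z$, let $G_j$ be the matrix with columns $g_{i,a}$ and $j\eta\mathbf 1-w$. Let $p_j(u)$ be given by Lemma~\ref{lem:logit} for $G_j$, with $\kappa=\eta/\ln(A^m(mA+1))$. If $j\eta\le v(u)+\eta$, the maximizer above shows that $G_j$ has value at most $\eta$. Then $p_j(u)$ is a $2\eta$-CCE with $\langle w,p_j(u)\rangle\ge j\eta-2\eta$. We select
\[
p(u)=\sum_j\big(1-|j-v(u)/\eta|\big)_+\,p_j(u).
\]
This is a $2\eta$-CCE with average payoff at least $v(u)-2\eta$. Each $p_j$ is $(4/\kappa)$-Lipschitz in $u$, and the vector of weights is $\frac2\eta(1+\frac4\eta)$-Lipschitz into $\ell_1$. Adding these constants and dividing by $1-\gamma$ gives the bound.

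\textbf{Part (b)}. At the initial state, $\ba\in\{\pm1\}^m$ leads with no reward to an idle state $s_{\ba}$. There the leader plays $b\in\{\pm1\}$, every follower receives $b$, and the game moves to $\bot$. For $z\in\{\pm1\}^m$, let $\pi_z$ have mean action $\frac{2\eps}{\gamma m}\langle\ba,z\rangle$ at $s_{\ba}$, and be uniform elsewhere.

Playing $\ba=z$ is an exact CCE with average welfare $2\eps$. So if $f_i(z)$ is the mean of $a_i$ at the initial state under $F(\pi_z)$, efficiency gives $\frac1m\sum_iz_if_i(z)\ge\frac12$. Averaging over $z$, we find $i$, and $z,z'$ differing only in coordinate $i$, with $f_i(z)-f_i(z')\ge1$. The bound follows since $\norm{\pi_z-\pi_{z'}}=4\eps/(\gamma m)$.

\textbf{Part (c)}. The states are $s_{+1},s_{-1},s_0,\bot$, and $\rho$ is uniform on the first two. At $s_\chi$, for $\chi=\pm1$, follower 1 either stops, receiving $0$ and moving to $\bot$, or continues, receiving $-\chi\gamma/32$ and moving to $s_0$. At $s_0$, follower 2 picks $a\in\{\pm1\}$, follower 1 receives $a/16$, and the game moves to $\bot$. Follower 2 receives $1$ at $s_{+1}$ if $b=1$ and follower 1 continues. She receives $1$ at $s_{-1}$ if $b=0$ and follower 1 stops. Her other rewards are zero.

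Let the leader play $b=1$ with probability $p$ everywhere. Write $x_\chi$ for the probability of continuing at $s_\chi$, and $y$ for the mean of $a$. Continuing at $s_\chi$ is worth $\frac\gamma{16}(y-\chi/2)$ to follower 1, so her value from $\rho$ is at most $\frac1{16}$. Follower 2 has value $\frac12\big(px_{+1}+(1-p)(1-x_{-1})\big)$, which she cannot influence.

The profiles $(x_{+1},x_{-1},y)=(1,1,1)$ and $(0,0,-1)$ are exact CCEs, with total welfare at least $p/2$ and $(1-p)/2$. So the optimal total welfare is at least $\frac14$.

In an $\eps$-CCE, $y\le0$ forces $x_{+1}\le32\eps/\gamma\le\frac18$, and $y\ge0$ forces $1-x_{-1}\le\frac18$. If $y$ is continuous in $p$, then $y(1)\le0$, or $y(0)\ge0$, or $y(p)=0$ for some $p$. At the corresponding $p$, follower 2 has value at most $\frac1{16}$, so the total welfare is at most $\frac18$. The average welfare then falls short by at least $\frac1{16}>\eps$.
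\end{proof}

The next lemma is a standard property of logit equilibria \citep{MP95} of zero-sum games.

\begin{lemma}\label{lem:logit}
For an $I\times J$ matrix $G$ and $\kappa>0$, let $(p,q)$ be the saddle point of $p^\top Gq+\kappa\sum_i p_i\ln p_i-\kappa\sum_j q_j\ln q_j$ over the two simplices, with $p$ minimizing. Then
\[
\max_j(G^\top p)_j\le\min_{\bar p}\max_j(G^\top\bar p)_j+\kappa\ln(IJ).
\]
Changing the entries of $G$ by at most $\delta$ changes $p$ by at most $2\delta/\kappa$ in $\ell_1$.
\end{lemma}
\begin{proof}
The first claim holds because the two entropies lie in $[0,\ln I]$ and $[0,\ln J]$. Let $(p',q')$ correspond to $G'$. We have $p\propto e^{-Gq/\kappa}$ and $q\propto e^{G^\top p/\kappa}$, so
\[
\kappa\langle\ln p-\ln p',p-p'\rangle+\kappa\langle\ln q-\ln q',q-q'\rangle=(p'-p)^\top(G-G')q+p^\top(G-G')(q-q').
\]
Let $d=\norm{p-p'}_1+\norm{q-q'}_1$. The left side is at least $\kappa d^2/2$ by Pinsker's inequality, and the right side is at most $\delta d$.
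\end{proof}

\section{PROOF OF THEOREM \ref{thm:upper}}\label{app:upper}

\begin{proof}
Write $\sigma=F(\pi)$, $Q_i=Q_i^{\pi,\sigma}$ and $V_i=V_i^{\pi,\sigma}$.

\textbf{Rollouts are unbiased}. By \eqref{eq:nu}, $\nu_s(b,+1)-\nu_s(b,-1)=\frac{1+\gamma}2\pi(b\mid s)$. Let $\bar r_{i,j}$ be the expected reward of follower $i$ at step $j$ under $(\pi,\sigma)$, starting from $(s,\ba)$. Summing over the signs gives
\[
\E Y_i=B\sum_{j\ge0}(1-g)g^j\Big(\frac{1+\gamma}2\Big)^{j+1}\bar r_{i,j}=\sum_{j\ge0}\gamma^j\bar r_{i,j}=Q_i(s,\ba).
\]

\textbf{Equilibrium}. For nonnegative losses, exponential weights satisfies
\[
\sum_t\langle q_i^t,\hat\ell_i^t\rangle-\sum_t\hat\ell_i^t(a)\le\frac{\ln A}\zeta+\frac\zeta2\sum_t\sum_{a'}q_i^t(a')\hat\ell_i^t(a')^2
\]
for every action $a$ \citep[proof of Theorem~3.1]{BC12}. The right side has expectation at most $\ln A/\zeta+\zeta AT/2=\sqrt{2TA\ln A}$. The followers draw independently given the past, so
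\[
\E\hat\ell_i^t(a)=\tfrac12\big(1-\E Q_i(s,a,\ba^t_{-i})/B\big),\qquad
\E\langle q_i^t,\hat\ell_i^t\rangle=\tfrac12\big(1-\E Q_i(s,\ba^t)/B\big).
\]
Therefore, at each active state,
\[
\E_{\ba\sim\sigma(\cdot\mid s)}Q_i(s,a,\ba_{-i})-V_i(s)\le2B\sqrt{2A\ln A/T}\le(1-\gamma)\eps .
\]
At idle states the left side is zero. So the Bellman optimality operator $\mathcal T$ of the MDP that follower $i$ faces against $(\pi,\sigma_{-i})$ satisfies $\mathcal TV_i\le V_i+(1-\gamma)\eps$. Iterating shows that her optimal value is at most $V_i+\eps$.

\textbf{Sensitivity}. Let $\norm{\pi-\pi'}=\delta$, and let $D$ denote either the $\ell_1$ distance or the KL divergence. Both satisfy the data processing inequality and the chain inequality
\[
D(\mu_{XY},\mu'_{XY})\le D(\mu_X,\mu'_X)+\E_{\mu_X}D(\mu_{Y\mid X},\mu'_{Y\mid X}).
\]
Let $d=\max_sD(\nu_s,\nu_s')$. Let $D_h$ be the largest divergence between $F(\pi)$ and $F(\pi')$ at an active state of depth $h$, with $D_h=0$ if there is none.

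Consider a rollout from such a state. It makes $\E[\tau+1]\le B$ draws from \eqref{eq:nu} on average. After its first step, it visits at most one active state of each depth $j<h$ and no other active state. Conditioning on $\tau$ and applying the chain inequality bounds its divergence by $Bd+\sum_{j<h}D_j$.

The process in Algorithm~\ref{alg} depends on $\pi$ only through its $T$ rollouts. Hence $D_h\le T\big(Bd+\sum_{j<h}D_j\big)$, and by induction
\[
Bd+\sum_{j\le H}D_j\le(T+1)^HBd .
\]
For the $\ell_1$ distance we have $d\le\delta$, which gives $\Lip(F)\le B(T+1)^H$. The KL divergence is at most the $\chi^2$ divergence, so in that case $d\le\frac{4A_0}{1-\gamma}\delta^2=2A_0B\delta^2$. Pinsker's inequality then gives $\Lip(F)\le2B\sqrt{A_0}(T+1)^{H/2}$.

\textbf{Existence}. The optimal $Q$-function of $(r_\pi,P_\pi)$ is continuous in $\pi$. The correspondence sending $\pi$ to the set of policies that are greedy for it has nonempty convex values and a closed graph. By Kakutani's theorem it has a fixed point, which is a stable policy.
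\end{proof}

\section{PROOF OF THEOREM \ref{thm:lower}}\label{app:lower}

\subsection{The Game}

Let $\sqrt N$ be the power of two in $(\Lambda,2\Lambda]$, and let $n=N^H$. We replace $k$ by $\min\{k,n\}$, and will prove $\Lip(F)\ge c_0\sqrt{nk}$. Set
\[
R=4\sqrt H,\qquad K=2^{12}H^2,\qquad\lambda=\frac1{2^{10}RH}.
\]
Since $\sqrt N\le\gamma/(2^{21}H^3\eps)$, these choices give
\begin{equation}\label{eq:params}
\frac{R\eps\sqrt N}{\gamma\lambda}\le\frac1{128H},\qquad\frac{2R^2}K=\frac1{128H},\qquad8R\lambda=\frac1{128H}.
\end{equation}

Let $I_0=[k]$ and $I_h=[N]\times I_{h-1}$. On $\R^{I_h}$ we use the normalized inner product $\langle y,z\rangle_*=|I_h|^{-1}\sum_\iota y_\iota z_\iota$ and its norm $\nn{\cdot}$. Let $W\in\{\pm1\}^{N\times N}$ be a Hadamard matrix and let $U=W/\sqrt N$. For $h\ge1$, $U$ acts on $\R^{I_h}$ as the isometry $(Uz)_{j,u}=\sum_cU_{jc}z_{c,u}$. We write $\clip_L$ for coordinatewise projection onto $[-L,L]$.

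\textbf{Followers}. There are $H$ disjoint teams. Team $h$ has one follower $i=(\iota,q)$ for each $\iota\in I_h$ and $q\in[K]$, so $m\le HKnk$ as claimed. Each follower chooses from $\{\pm1\}$. A joint action $\ba$ of team $h$ determines two vectors in $\R^{I_h}$:
\[
\hat\xi_\iota(\ba)=\frac RK\sum_{q=1}^Ka_{(\iota,q)},\qquad\hat x(\ba)=\clip_1\big(U^\top\hat\xi(\ba)\big).
\]

\textbf{States}. Apart from $\bot$, the states form a tree whose root has height $H$. At a state $s$ of height $h\ge1$, only the joint action $\ba$ of team $h$ has any effect. We call $\hat x(\ba)$ the \emph{report} at $s$. Nature draws $c\in[N]$ uniformly, and independently draws a sign $\tilde a_i$ with mean $\lambda a_i$ for each member of the team. The next state is $(s,\ta,c)$, of height $h-1$. At height $0$, the leader chooses $b\in\{\pm1\}^k$, the report is $b$, and the game moves to $\bot$.

\textbf{Rewards}. Follower $i=(\iota,q)$ of team $h$, with $\iota=(j,u)$, is paid twice. At the state $s$ of height $h$ she receives
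\[
-\frac{\gamma\lambda}{\sqrt N}\,a_i\,\hat\xi_\iota(\ba).
\]
At the next state $(s,\ta,c)$ she receives $\tilde a_iW_{jc}z_u$, where $z\in[-1,1]^{I_{h-1}}$ is the report made there. All rewards lie in $[-1,1]$ since $\lambda R\le1$. States of height $0$ are idle, so the depth is $H$.

The \emph{address} of a state is the sequence of indices $c$ that leads to it. We identify the addresses at height $0$ with $[n]$, and $I_H$ with $[n]\times[k]$. A policy $\pi$ \emph{encodes} $x\in[-1,1]^{I_H}$ if its mean action is $x_\ell\in\R^k$ at every height-$0$ state with address $\ell$. For a state $s$ of height $h$, let $x_s\in[-1,1]^{I_h}$ be the block of $x$ whose indices begin with the address of $s$. For $h\ge1$ let
\[
\psi_s=Ux_s-\clip_R(Ux_s).
\]
Both $x_s$ and $\psi_s$ depend on $s$ only through its address.

\subsection{The Main Argument}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Suppose $\pi$ encodes $x$ and $\sigma$ is an $\eps$-CCE for $\pi$. Addresses are uniformly distributed whatever the agents play. Applying Lemma~\ref{lem:step} below at heights $H,\dots,1$ shows that the report $\hat x$ at the root satisfies
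\begin{equation}\label{eq:root}
\E\nn{\hat x-x}^2\le\frac3{64}+\sum_{h=1}^H\Psi_h(x),
\end{equation}
where $\Psi_h(x)$ is the average of $\nn{\psi_s}^2$ over the addresses at height $h$. The left side is linear in the distribution played at the root. So \eqref{eq:root} also holds for convex combinations of $\eps$-CCEs.

Draw the array $\bb$ as in Lemma~\ref{lem:finger} below, with $M=\lfloor\sqrt{nk}\rfloor$. At each height-$0$ state with address $\ell$, let $\pi_{\bb}$ play $b_{\ell j}$ for a uniformly random $j\in[M]$. Let it play a fixed action elsewhere. Then $\pi_{\bb}$ encodes the matrix $x$ of that lemma.

The entries of $x$ are independent, have mean zero and lie in $[-1,1]$. So each coordinate $\xi$ of $Ux_s$ is a sum of $N$ independent centered terms bounded by $N^{-1/2}$, and $\E\xi^4\le3$. Since $(|\xi|-R)_+\le\xi^2/(4R)$, we get
\[
\E\Psi_h(x)\le\frac3{16R^2}=\frac3{256H}.
\]
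By \eqref{eq:root}, the root report under $F(\pi_{\bb})$ satisfies $\E\nn{\hat x-x}^2\le\frac{15}{256}\le\frac1{16}$, where the expectation now includes $\bb$.

Lemma~\ref{lem:finger} gives neighboring arrays $\bb,\bb'$ for which the laws of this report differ by at least $c_1$ in $\ell_1$. The report is a function of the joint action, so $\norm{F(\pi_{\bb})-F(\pi_{\bb'})}\ge c_1$. On the other hand, $\norm{\pi_{\bb}-\pi_{\bb'}}\le2/M$. Hence $\Lip(F)\ge c_1M/2\ge c_1\sqrt{nk}/4$. The theorem follows since $\sqrt n\ge\Lambda^H$.
\end{proof}

\begin{lemma}[Reconstruction]\label{lem:step}
Suppose $\pi$ encodes $x$ and $\sigma$ is an $\eps$-CCE for $\pi$. Let $\calE(s)=\E_{\ba\sim\sigma(\cdot\mid s)}\nn{\hat x(\ba)-x_s}^2$ at positive heights, and let $\calE(s)=0$ at height $0$. If $s$ has positive height and $s'$ is the next state under $\sigma$, then
\[
\calE(s)\le\E\,\calE(s')+\nn{\psi_s}^2+\frac3{64H}.
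\]
\end{lemma}
\begin{proof}
Let $s$ have height $h$. Write $\xi=Ux_s$ and $\xi^R=\clip_R(\xi)=\xi-\psi_s$. Let $\bar z(\ta)\in[-1,1]^{I_h}$ be the vector whose $c$-th block is the expected report at $(s,\ta,c)$. Define
\[
e(\ta)=U\big(\bar z(\ta)-x_s\big),\qquad\bar e(\ba)=\E[e(\ta)\mid\ba].
\]
Then $\nn{e(\ta)}\le2$ for every $\ta$. If $h=1$ then $e=0$, because $\pi$ encodes $x$. For $h>1$ we apply Jensen's inequality twice, and in both cases we obtain
\begin{equation}\label{eq:jensen}
\E\nn{\bar e(\ba)}^2\le\E\nn{e(\ta)}^2\le\E\,\calE(s').
\end{equation}

\textbf{One follower's incentive}. Fix $i=(\iota,q)$ in team $h$. Averaging her second payment over $c$ gives
\[
Q_i(s,\ba)=\frac\gamma{\sqrt N}\Big(\E\big[\tilde a_i\big(\xi_\iota+e_\iota(\ta)\big)\,\big|\,\ba\big]-\lambda a_i\hat\xi_\iota(\ba)\Big).
\]
Let $e^\pm$ be the expectation of $e_\iota(\ta)$ given $\ba_{-i}$ and $\tilde a_i=\pm1$, and let $\hat e_i=(e^++e^-)/2$. Since $\Pr[\tilde a_i=\pm1\mid\ba]=(1\pm\lambda a_i)/2$,
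\[
\E[\tilde a_ie_\iota(\ta)\mid\ba]=\tfrac12(e^+-e^-)+\lambda a_i\hat e_i .
\]
Therefore
\[
Q_i(s,\ba)=C_i+\frac{\gamma\lambda}{\sqrt N}\,a_iG_i,\qquad G_i=\xi_\iota+\hat e_i-\Big(\hat\xi_\iota(\ba)-\frac RKa_i\Big),
\]
where $C_i$ and $G_i$ depend only on $\ba_{-i}$.

Her actions after $s$ have no effect. So she can deviate at $s$ to an independent sign with mean $\xi_\iota^R/R$, and gain exactly $\frac{\gamma\lambda}{\sqrt N}\E[(\xi^R_\iota/R-a_i)G_i]$. The $\eps$-CCE condition gives
\begin{equation}\label{eq:dev}
\E\big[(\xi_\iota^R-Ra_i)\,G_i\big]\le\frac{R\eps\sqrt N}{\gamma\lambda}.
\end{equation}

\textbf{The effect of the noise}. We have $\hat e_i=\E[e_\iota(\ta)/(1+\lambda a_i\tilde a_i)\mid\ba]$ and $\lambda\le\frac12$. Hence
\[
\big|G_i-(\xi_\iota+\bar e_\iota(\ba)-\hat\xi_\iota(\ba))\big|\le\frac RK+2\lambda\,\E\big[|e_\iota(\ta)|\,\big|\,\ba\big].
\]
Also $|\xi^R_\iota-Ra_i|\le2R$, and the average of $|e_\iota(\ta)|$ over $\iota$ is at most $\nn{e(\ta)}\le2$. Averaging \eqref{eq:dev} over $q$ and $\iota$, and using \eqref{eq:params}, we obtain
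\begin{equation}\label{eq:avg}
\E\big\langle\xi^R-\hat\xi,\ \xi-\hat\xi+\bar e\big\rangle_*\le\frac{R\eps\sqrt N}{\gamma\lambda}+\frac{2R^2}K+8R\lambda\le\frac3{128H}.
\end{equation}

\textbf{Squared errors add}. Let $y=\xi-\hat\xi$, so that $\xi^R-\hat\xi=y-\psi_s$. We have the identity
\[
2\langle y-\psi_s,\ y+\bar e\rangle_*=\nn y^2-\nn{\bar e}^2-\nn{\psi_s}^2+\nn{y+\bar e-\psi_s}^2 .
\]
Dropping the last term and using \eqref{eq:jensen} and \eqref{eq:avg} gives $\E\nn y^2\le\E\,\calE(s')+\nn{\psi_s}^2+\frac3{64H}$. Finally, $\nn{\hat x-x_s}\le\nn y$, because $U$ is an isometry and $x_s\in[-1,1]^{I_h}$.
\end{proof}

The next lemma uses the correlation statistic of fingerprinting arguments \citep{BUV14,DSSUV15}. Because policies are compared by a maximum over states, we may resample one row at every location simultaneously. Inner products and norms are unnormalized from here on.

\begin{lemma}[Fingerprinting]\label{lem:finger}
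Let $1\le k\le n$ and $M=\lfloor\sqrt{nk}\rfloor$. Draw $p\in[-1,1]^{n\times k}$ uniformly. Given $p$, draw an array $\bb$ of rows $b_{\ell j}\in\{\pm1\}^k$, for $\ell\in[n]$ and $j\in[M]$, with independent entries and $\E[b_{\ell j}\mid p]=p_\ell$. Let $x_\ell=\frac1M\sum_jb_{\ell j}$. Call two arrays \emph{neighbors} if they differ in at most one row for each $\ell$.

Suppose $\hat x\in[-1,1]^{n\times k}$ is drawn from a finitely supported distribution $\mu_{\bb}$ that depends only on $\bb$, and that $\E\norm{\hat x-x}_2^2\le nk/16$. Then there are neighbors $\bb,\bb'$ with $\norm{\mu_{\bb}-\mu_{\bb'}}_1\ge c_1$, where $c_1>0$ is a universal constant.
\end{lemma}
\begin{proof}
Draw $J_1,\dots,J_n$ independently and uniformly from $[M]$. Form $\bb'$ by redrawing each row $b_{\ell J_\ell}$ given $p$. Let $\mathbb P$ be the law of $(p,\bb,J,\bb',\hat x)$ when $\hat x\sim\mu_{\bb}$, and let $\mathbb P'$ be its law when $\hat x\sim\mu_{\bb'}$. We write $\E$ and $\E'$ for the two expectations. Since $\norm{\mathbb P-\mathbb P'}_1=\E\norm{\mu_{\bb}-\mu_{\bb'}}_1$, it is enough to bound this distance from below. We use the statistic
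\[
Z=\sum_{\ell=1}^n\langle\hat x_\ell,\ b_{\ell J_\ell}-p_\ell\rangle .
\]

\textbf{Moments under $\mathbb P'$}. Given $(p,J,\bb',\hat x)$, the entries of the rows $b_{\ell J_\ell}-p_\ell$ are independent and centered, with variance at most $1$. So $\E'Z=0$ and $\E'Z^2\le nk$.

\textbf{Mean under $\mathbb P$}. Let $\bar Z=\E[Z\mid p,\bb,\hat x]=\langle\hat x,x-p\rangle$. Given $\bb$, the matrices $\hat x$ and $p$ are independent. The entries of $p$ then have independent rescaled Beta distributions, and $\E[p\mid\bb]=\frac M{M+2}x$. Thus
\begin{equation}\label{eq:post}
\E[\bar Z\mid\bb,\hat x]=\frac2{M+2}\langle\hat x,x\rangle,\qquad\mathrm{Var}(\bar Z\mid\bb,\hat x)\le nk .
\end{equation}
Let $\alpha^2=\E\norm x_2^2/(nk)$, which is at least $\E p_{11}^2=\frac13$. By Cauchy--Schwarz, $\E\langle\hat x,x\rangle\ge nk\,\alpha(\alpha-\frac14)\ge nk/6$. Hence
\[
\E Z\ge\frac{nk}{3(M+2)}\ge\frac{\sqrt{nk}}9 .
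\]

\textbf{Second moment under $\mathbb P$}. By \eqref{eq:post} and $M+2\ge\sqrt{nk}$, we have $\E\bar Z^2\le5nk$. Let $\Gamma_\ell$ be the $M\times k$ matrix with rows $b_{\ell j}-p_\ell$. The $J_\ell$ are independent given $(p,\bb,\hat x)$, so
\[
\mathrm{Var}(Z\mid p,\bb,\hat x)\le\frac1M\sum_\ell\norm{\Gamma_\ell\hat x_\ell}_2^2\le\frac kM\sum_\ell\norm{\Gamma_\ell}_{\mathrm{op}}^2 .
\]
An $M\times k$ matrix $\Gamma$ with independent centered entries bounded by $2$ satisfies $\E\norm\Gamma_{\mathrm{op}}^2\le C(M+k)$ for a universal constant $C$. This follows by integrating the tail bound of \citet[Theorem~4.4.5]{Ver18}. We apply it conditionally on $p$. Since $k\le M$, we get $\E Z^2\le(5+2C)nk$.

Finally, by Cauchy--Schwarz,
\[
\frac{nk}{81}\le(\E Z-\E'Z)^2\le(\E Z^2+\E'Z^2)\norm{\mathbb P-\mathbb P'}_1\le(6+2C)\,nk\,\norm{\mathbb P-\mathbb P'}_1 .\qedhere
\]
\end{proof}

\section{PROOF OF PROPOSITION \ref{prop:cycle}}\label{app:cycle}

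\begin{proof}
The states are $s_1,s_2,\bot$. At $s_i$, follower $i$ picks $a\in\{0,1\}$ and the leader picks $b\in\{\pm1\}$. Follower $i$ receives $ab$ and the other follower receives $a/2$. The game moves to $s_{3-i}$ if $a=1$, and to $\bot$ otherwise.

Let the leader have mean action $y\in[-1,1]$ everywhere, and let $x_i$ be the probability of $a=1$ at $s_i$. Then
\[
V_i(s_i)=\frac{x_i}{1-\gamma^2x_1x_2}\,\theta_i,\qquad\theta_i=y+\frac\gamma2x_{3-i}.
\]
The coefficient of $\theta_i$ has derivative at least $1$ in $x_i$. So in an $\eps$-CCE with $\eps<\gamma/32$,
\[
\theta_i\le-\gamma/8\ \Rightarrow\ x_i<\tfrac14,\qquad\theta_i\ge\gamma/8\ \Rightarrow\ x_i>\tfrac34 .
\]
In particular, $x_1<\frac14$ at $y=-1$ and $x_1>\frac34$ at $y=1$.

For $y\le-\gamma/4$ we cannot have $x_1=\frac14$, because this implies $x_2<\frac14$, which in turn implies $x_1<\frac14$. Symmetrically, for $y\ge-\gamma/4$ we cannot have $x_1=\frac34$. A continuous response would therefore have both $x_1<\frac14$ and $x_1>\frac34$ at $y=-\gamma/4$.
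\end{proof}

\end{document}
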